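# POLICY FORECASTS FOR DISCRETE CONTROL PROCESSES WITHOUT CONDITIONAL INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

Since Marschak (1953) and Lucas (1976), the case for estimating an agent's objective function has rested on its promise of forecasts under policies that have never been tried. Rust (1985) made this program practical for discrete choices. He formulated the agent's problem with serially dependent unobserved states, and then imposed one restriction to make the likelihood computable. That restriction is his assumption (A6), now called *conditional independence* (CI). It says that the unobservables are drawn afresh each period given the observed state, and that they carry no information about the next observed state. The usual defense of CI is that the estimated model fits. We ask what this defense is worth. If a CI model fits perfectly, but CI is not assumed, what can happen when policy changes?

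Take Harold Zurcher, the maintenance manager of Rust (1987), and suppose we must forecast the effect of a permanent subsidy on replacement bus engines. Grant the statistician unlimited panel data. Let him also offer Zurcher unannounced one-month rebates of any size, and suppose that a CI model reproduces the outcome of every such experiment. Zurcher may still know something that the statistician does not. Of two nearly equal options, he may know which one leads to more engine replacements later and correspondingly less other maintenance. At historical prices this knowledge is worthless and leaves no trace in the data. Under a permanent subsidy he will use it.

In this paper we determine all the behavior that can result. Let $m(x,i,x')$ be the frequency, under a change $\tau(x,i)$ in payoffs, with which the agent is in state $x$, chooses $i$ and moves to $x'$. We place no restriction on the dimension or serial dependence of his private information. As the discount factor $\beta$ tends to one, the set of frequencies consistent with the data converges to the set of stationary $m$ satisfying

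$$(1)\qquad \sum_{x,i,x'} m(x,i,x')\log\frac{m(i,x'|x)}{\varphi_\theta(x,i)\,p(x'|x,i)}\;\le\;\theta\,(m\cdot\tau-g)\qquad\text{for all }\theta\ge0 .$$

Here $p$ is the historical transition probability, and $g$ is the agent's gain per period according to the CI model. The number $\varphi_\theta(x,i)$ is the probability that $i$ is chosen when it carries a one-time bonus which is exponentially distributed with mean $1/\theta$. Sharp bounds on any forecast linear in $m$ therefore come from a finite-dimensional convex program. The discounted version of (1) is a valid bound at every $\beta$.

For a small subsidy $\lambda$ the bounds are explicit. Where the CI model forecasts a response proportional to $\lambda$, the true response can be anything from *one half* of that forecast up to $(16\kappa\sigma^4\lambda)^{1/3}$, to leading order. The constant $\kappa$ measures the immediate response to one-time bonuses, and $\sigma^2$ is the historical long-run variance of the subsidized activity. For example, let the data be those of a static binary logit with equal shares, and let $\lambda=0.002$. The CI forecast is that a share rises from 50 to 50.05 percent. The leading terms of the sharp bounds are 50.025 and 60 percent.

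Earlier work divides according to whether it maintains CI. Under CI the utility function is not identified (Rust (1994), Magnac and Thesmar (2002)). The effects of additive payoff changes nevertheless are, given $\beta$ and the distribution of the unobservables (Aguirregabiria (2010), Kalouptsidi, Scott and Souza-Rodrigues (2021)). Norets and Tang (2014), Christensen and Connault (2023), and Kalouptsidi, Kitamura, Lima and Souza-Rodrigues (2026) bound counterfactuals under weaker assumptions, while keeping the unobservables serially independent. Kasahara and Shimotsu (2009) and Hu and Shum (2012) allow persistent latent states under rank conditions, and Berry and Compiani (2023) obtain identified sets from instruments. Closest in purpose is Chen (2026), who bounds counterfactuals as the transition law of a specified latent Markov state varies around a reference law. To our knowledge, the set of possible policy responses with an unrestricted hidden state has not been characterized before, and the cube root law is new.

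Several of our tools are borrowed. Bounding counterfactuals over all information structures is the program of Bergemann, Brooks and Morris (2022) for static games; Makris and Renou (2023) give obedience conditions for multistage games. Entropy constraints on the frequencies attainable with foresight appear in Gossner, Hernández and Neyman (2006), and ours is a relative of the first moment bound for branching random walks (Biggins (1977)). Obedience is enforced by the loss of future information, as in Renault, Solan and Vieille (2013).

Section 2 describes the control problem and what the data reveal. Section 3 derives the inequalities and states the main theorem. Section 4 proves that they are sharp by constructing the required control processes. Section 5 treats small policy changes.

## 2. The Stochastic Control Problem and the Data

Our notation is as follows.

| Symbol | Meaning |
|---|---|
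| $C=\{1,\dots,N\}$ | Choice set, $N\ge2$. |
| $s_t\in S$ | The agent's full state, in an arbitrary standard Borel space. |
| $x_t=x(s_t)\in X$ | The observed state. $X$ is finite. |
| $U(s,i)$ | Single period utility, in money. |
| $\pi(\cdot\mid s,i)$, $\mu$ | Transition law and initial distribution of $s_t$. |
| $\tau(x,i)$ | The policy: a permanent, announced addition to utility. |

We call $(S,x(\cdot),U,\pi,\mu)$ a *structure*, and write $\pi V(s,i)=\int V(s')\pi(ds'|s,i)$. Norms are supremum norms. In estimates, $c$ denotes a positive constant that may change from line to line. We require only a growth condition of the kind used by Lippman (1975).

(A1) For some measurable $\omega\ge1$ and some $c<1/\beta$, we have $|\max_iU(s,i)|\le\omega(s)$ and $\pi\omega(s,i)\le c\,\omega(s)$.

Bellman's equation $V(s)=\max_i[U(s,i)+\beta\pi V(s,i)]$ then has a unique solution with $V/\omega$ bounded. The agent chooses a maximizer, breaking ties in any way. Define the *revealed utility*

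$$(2)\qquad e(s,i)=U(s,i)+\beta\pi V(s,i)-V(s),\qquad e_t=e(s_t,\cdot).$$

Thus $\max_ie_t(i)=0$, and $-e_t(i)$ is the loss from choosing $i$. Replacing $U$ by $e$ is the familiar normalization that makes foresight worthless (Brown, Smith and Sun (2010)).

**Lemma 1** Under the policy $\tau$ the agent maximizes $E\sum_t\beta^t[e_t(i_t)+\tau(x_t,i_t)]$, and his choices satisfy $e_t(i_t)\ge-2\|\tau\|/(1-\beta)$.

*Proof* Since $\max_ie(s,i)=0$, the equation

$$(3)\qquad W(s)=\max_i\,[e(s,i)+\tau(x(s),i)+\beta\pi W(s,i)]$$

has a unique bounded solution, and $\|W\|\le\|\tau\|/(1-\beta)$. Adding $V$ to both sides shows that $V+W$ solves Bellman's equation for $U+\tau$, with the same maximizers. Iterating (3) gives the first claim, and the bound on $W$ gives the second. Q.E.D.

The statistician observes the agent under $\tau=0$ and may offer bonuses $z_t\in R^N$. These are chosen independently of the agent's state, do not enter $\pi$, and are not expected to recur. Hence $i_t$ maximizes $e_t(i)+z_t(i)$. The *data* are the laws of $(x_0,i_0,\dots,x_n)$, for every $n$ and almost every $(z_0,\dots,z_{n-1})$. We study the case most favorable to Rust's model.

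(A2) The data are those of a CI structure. That is, $s=(x,\epsilon)$ and $U=u(x,i)+\epsilon(i)$; given the past, $x_{t+1}$ has law $p(\cdot|x_t,i_t)$; and given $x_t$ and the past, $\epsilon_t$ has a positive density $q(\cdot|x_t)$ with finite mean.

Let $r(de|x)$ be the law of $e_t$ given $x_t=x$ in this structure. It has finite mean, and the differences $e(j)-e(i)$, $j\ne i$, have a positive joint density. The historical choice probabilities are $P(i|x)=r(e(i)=0|x)>0$.

(A3) The chain with transition matrix $\sum_iP(i|x)p(x'|x,i)$ is irreducible, and $x_0$ has its invariant distribution $\Omega$.

Assumptions (A2) and (A3) restrict the data and not the structure that produced them. We maintain (A1)–(A3) throughout. A structure *fits* if it generates the data. For $a=(a_0,\dots,a_{n-1})\in C^n$, let $\Pr^a$ be the law of the states when the choices are forced to equal $a$.

**Lemma 2** A structure fits if and only if, for every $a$, the law of $H=(x_0,e_0,\dots,x_{n-1},e_{n-1},x_n)$ under $\Pr^a$ is

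$$(4)\qquad R^a=\Omega(x_0)\prod_{t<n}r(de_t|x_t)\,p(x_{t+1}|x_t,a_t).$$

In a structure that fits, every decision rule satisfies

$$(5)\qquad \Pr\{H\in A,\ (i_0,\dots,i_{n-1})=a\}\le R^a(A).$$

Moreover, a rule that depends only on $(x_t,e_t)$ induces the same law of $\{x_t,e_t,i_t\}$ in all structures that fit.

*Proof* Under any rule, the probability of a set of state paths together with the choices $a$ is an integral under $\Pr^a$. The integrand is the product of the probabilities with which the rule selects $a_0,\dots,a_{n-1}$.

For almost every bonus sequence, ties have $\Pr^a$-probability zero. The data therefore give the $\Pr^a$-probability of each path of $x$ jointly with the event

$$e_t(j)-e_t(a_t)\le z_t(a_t)-z_t(j)\quad\text{for all } j\text{ and all } t<n .$$

This is a joint distribution function of the differences of the $e_t$. Its values almost everywhere determine it, and the differences determine $e_t$ because $\max_ie_t(i)=0$. This proves the first claim.

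The integrand above is at most one, which gives (5). For a rule depending only on $(x_t,e_t)$ it is a function of $H$, which gives the last claim. Q.E.D.

The first claim is the special regressor argument (Lewbel (2000)), and (5) is the selection inequality of Manski (1990).

The CI structure with $s=(x,e)$, $U=e(i)$ and $e\sim r(\cdot|x)$ has $V=0$, so it fits for every $\beta$. We can thus hold the data $(r,p)$ fixed while $\beta$ varies. The object to be forecast is the array of discounted frequencies under the policy,

$$(6)\qquad m(x,i,x')=(1-\beta)\sum_t\beta^t\Pr\{x_t=x,\ i_t=i,\ x_{t+1}=x'\}.$$

The *identified set* $\mathcal I_\beta(\tau)$ consists of the arrays (6) generated by structures that fit. We write $m(x)$, $m(i|x)$ and so on for marginals and conditionals, and $m\cdot\tau=\sum m(x,i)\tau(x,i)$.

In a CI structure, integrating (3) over $e$ gives Rust's fixed point problem

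$$(7)\qquad \bar W_\beta(x)=\int\max_i\,[e(i)+\tau(x,i)+\beta p\bar W_\beta(x,i)]\,r(de|x).$$

The CI forecast of the gain per period is $g_\beta=(1-\beta)\sum_x\Omega(x)\bar W_\beta(x)$.

**Lemma 3** There are a number $g$ and a function $w$ with

$$(8)\qquad g+w(x)=\int\max_i\,[e(i)+\tau(x,i)+pw(x,i)]\,r(de|x),$$

and $g_\beta\to g$ as $\beta\to1$.

*Proof* Let $\bar p=N^{-1}\sum_ip(\cdot|\cdot,i)$ and $v=\bar W_\beta-\min\bar W_\beta$. Replace the maximum in (7) by the average over $i$, and use $(1-\beta)\|\bar W_\beta\|\le\|\tau\|$. This gives $\bar p(x'|x)v(x')\le v(x)+c$, uniformly in $\beta$. Since $v$ vanishes somewhere and $\bar p$ is irreducible, $v$ is uniformly bounded. A subsequential limit in (7) yields (8).

The function $g/(1-\beta)+w$ solves (7) up to an error of at most $(1-\beta)\|w\|$. It is therefore within $\|w\|$ of $\bar W_\beta$. Q.E.D.

Let $i^*(x,e)$ be the maximizer in (8). It selects every alternative with positive probability, so its chain is irreducible. Its stationary frequencies $m^\tau$ are the long-run CI forecast. In particular, $m^0=\Omega(x)P(i|x)p(x'|x,i)$.

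## 3. Derivation of the Identified Set

Call a triple $(x,i,x')$ *feasible* if $p(x'|x,i)>0$. Let $\mathcal M$ be the polytope of probability distributions on feasible triples whose $x$ and $x'$ marginals agree. For $\theta\ge0$ put

$$\varphi_\theta(x,i)=\int\exp\{\theta e(i)\}\,r(de|x).$$

This decreases from $1$ to $P(i|x)$ as $\theta$ increases, and it has the interpretation given in the introduction. Let $I_\theta(m)$ be the left side of (1), and define

$$\psi_m(\theta)=I_\theta(m)-\theta(m\cdot\tau-g),\qquad \mathcal K(\tau)=\{m\in\mathcal M:\ \psi_m(\theta)\le0\text{ for all }\theta\ge0\}.$$

By the log-sum inequality $\psi_m(\theta)$ is convex in $m$. It is also continuous, so $\mathcal K(\tau)$ is compact and convex. As $\theta\to\infty$, $I_\theta(m)$ tends to

$$D(m)=\sum m(x,i,x')\log\frac{m(i,x'|x)}{P(i|x)p(x'|x,i)}\ \ge0 .$$

By (A3), the only zero of $D$ in $\mathcal M$ is $m^0$.

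A *kernel* is a function $k(e,i,x'|x)\ge0$ with $\sum_{i,x'}\int k\,p(x'|x,i)\,r(de|x)=1$ for each $x$. An example, wherever $m(x)>0$, is

$$(9)\qquad k_{m,\theta}(e,i,x'|x)=\frac{m(i,x'|x)\exp\{\theta e(i)\}}{\varphi_\theta(x,i)\,p(x'|x,i)} .$$

**Theorem 1** For every $\beta$, each $m\in\mathcal I_\beta(\tau)$ is supported on feasible triples and satisfies

$$(10)\qquad m(x)=(1-\beta)\Omega(x)+\beta\sum_{y,i}m(y,i,x),$$

$$(11)\qquad I_\theta(m)\le\theta\,(m\cdot\tau-g_\beta)\qquad\text{for all }\theta\ge0 .$$

*Proof* The support condition follows from (5), and (10) follows from (6).

Let $k_t=k_{m,\theta}(e_t,i_t,x_{t+1}|x_t)$, setting $k_{m,\theta}=0$ at the states with $m(x)=0$, which are never visited. Summing (5) over $a$, and integrating backward from the last period, gives

$$E\prod_{t<n}k_t\ \le\ \sum_{a\in C^n}\int\prod_{t<n}k_{m,\theta}(e_t,a_t,x_{t+1}|x_t)\,dR^a\ \le\ 1 .$$

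By Lemma 1, $\log k_t$ is almost surely bounded. Jensen's inequality gives $\sum_{t<n}E\log k_t\le0$ for every $n$. We now use Abel's identity

$$(12)\qquad \sum_{t\ge0}\beta^tb_t=(1-\beta)\sum_{n\ge1}\beta^{n-1}\sum_{t<n}b_t .$$

It yields $I_\theta(m)+\theta\bar e\le0$, where $\bar e=(1-\beta)E\sum_t\beta^te_t(i_t)$.

The agent could use the maximizing rule of (7). By Lemma 2 that rule earns $g_\beta$ per period in any structure that fits. Hence $\bar e+m\cdot\tau\ge g_\beta$ by Lemma 1, and (11) follows. Q.E.D.

The proof used optimality only once, to compare the agent with someone who ignores all private information beyond $e_t$. Our main result is that, for a patient agent, optimality implies nothing more. Call $\tau$ *trivial* if $\tau(x,i)=c_0+v(x)-v(x')$ on all feasible triples, for some number $c_0$ and function $v$.

**Theorem 2**

A. As $\beta\to1$, $\mathcal I_\beta(\tau)$ converges to $\mathcal K(\tau)$ in the Hausdorff metric. This remains true if we admit only *stationary* structures, those whose initial distribution $\mu$ is invariant under the historical decision rule without bonuses.

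B. If $\tau$ is trivial, then $\mathcal K(\tau)=\{m^0\}$. Otherwise $\mathcal K(\tau)$ has nonempty interior relative to $\mathcal M$.

Thus, under a nontrivial policy and for $\beta$ near one, no linear function of the frequencies is identified unless it is constant on $\mathcal M$. Even the transition frequencies $m(x'|x,i)$, which Rust's first stage treats as technology, can move with the policy.

We prove part B now. Let $k$ be a bounded kernel whose chain on $X$ is irreducible, and let $Q$ be the stationary law of $(x,e,i,x')$ under $k$. Define

$$J=E_Q\log k,\qquad \Pi=E_Q[e(i)+\tau(x,i)] .$$

The number $J$ is the divergence of the outcomes $(e,x')$ from their historical laws, less the entropy of the choice given $(x,e)$. So $J\le0$ says that the agent can select unusual outcomes only to the extent that his choices look random.

Call $m\in\mathcal M$ *strict* if it is positive on all feasible triples and, for some $\delta>0$, $\psi_m(\theta)\le-\delta(1+\theta)$ for all $\theta\ge0$.

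**Lemma 4**

(a) If $Q$ has marginal $m$, then $\psi_m(\theta)\le J-\theta(\Pi-g)$, with equality when $k=k_{m,\theta}$.

(b) Part B of Theorem 2 holds. If $\tau$ is nontrivial, the strict points are dense in $\mathcal K(\tau)$.

*Proof* (a) We have $E_Q\log k_{m,\theta}=\psi_m(\theta)+\theta(\Pi-g)$. Also $E_Q\log(k/k_{m,\theta})\ge0$, because it is an average of relative entropies.

(b) If $\tau$ is trivial, then $(c_0,v)$ solves (8), and $m\cdot\tau=g$ on $\mathcal M$. Since $I_\theta$ increases to $D$, the constraints reduce to $D(m)\le0$, that is, $m=m^0$.

Suppose $\tau$ is nontrivial, and let

$$\xi=e(i^*)+\tau(x,i^*)+w(x')-w(x)-g .$$

This is bounded, and by (8) it has mean zero given $x$ under the rule $i^*$. For every $(x,i)$, the event $\{i^*=i,\ e(i)=0\}$ has positive probability. If $\xi$ vanished almost surely, $\tau$ would therefore be trivial. So $E[\xi^2|x]>0$ for some $x$.

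For small $\zeta>0$ take the kernel

$$k=(1-\alpha)\,1\{i=i^*\}(1+\zeta\xi)+\alpha/N,\qquad \alpha=2\zeta^2\|\xi\|^2/\log N .$$

Convexity of $t\log t$ and the inequality $(1+t)\log(1+t)\le t+t^2$ give $J\le\zeta^2\|\xi\|^2-\alpha\log N<0$. By stationarity,

$$\Pi-g=(1-\alpha)\,\zeta\sum_xQ(x)E[\xi^2|x]+O(\zeta^2).$$

This is positive for small $\zeta$, since $Q(x)\to m^\tau(x)>0$. By (a), the marginal $m^\circ$ of $Q$ is strict.

By convexity, every proper mixture of $m^\circ$ with a point of $\mathcal K(\tau)$ is strict, which proves density. Finally, $P\le\varphi_\theta\le1$, so the functions $m\mapsto\psi_m(\theta)/(1+\theta)$ are equicontinuous. A neighborhood of $m^\circ$ in $\mathcal M$ therefore lies in $\mathcal K(\tau)$. Q.E.D.

## 4. Construction of Observationally Equivalent Control Processes

Let $m\in\mathcal M$ be positive on all feasible triples, and let $\theta\ge0$ and $K>0$. Define

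$$(13)\qquad f(e,i|x)=\frac{m(i|x)\exp\{\theta e(i)\}\,1\{e(i)\ge-K\}}{\varphi_{\theta,K}(x,i)},\qquad h(x'|x,i)=\frac{m(x'|x,i)}{p(x'|x,i)},$$

where $\varphi_{\theta,K}(x,i)=\int\exp\{\theta e(i)\}1\{e(i)\ge-K\}\,r(de|x)$. The product $fh$ is a bounded kernel whose stationary law $Q$ has marginal $m$. We call it a *target*.

**Lemma 5** Every strict $m$ has a target with $K<\infty$, $J<0$ and $\Pi>g$.

*Proof* First take $K=\infty$, so that $fh=k_{m,\theta}$. Differentiation gives $\psi_m'(\theta)=g-\Pi$, as a right derivative at zero.

The function $\psi_m(\theta)+\delta\theta/2$ is at most $-\delta$ and tends to $-\infty$. At a maximizer $\theta$ we have $\Pi-g\ge\delta/2$, with equality unless $\theta=0$. In both cases Lemma 4(a) gives $J=\psi_m(\theta)+\delta\theta/2\le-\delta$. By dominated convergence, $J<0$ and $\Pi>g$ persist for large finite $K$. Q.E.D.

Fix a target with $K<\infty$ and $J<0$. We build a structure in which an *informed* agent receives a private recommendation each period. While he obeys, his outcomes mostly follow the target. If he disobeys, he becomes *uninformed*. The outcomes of uninformed agents are tilted slightly the other way, so that the statistician sees exactly $r$ and $p$.

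There are two modes. The *active* mode uses the functions $f$ and $h$ of (13). The *idle* mode uses instead

$$f(e,i|x)=\frac{1\{e(i)\ge-K\}}{\#\{j:e(j)\ge-K\}},\qquad h=1 .$$

In either mode write $\bar f(e|x)=\sum_if(e,i|x)$. Let $F\ge1$ bound $\bar f$ and $h$. The construction has three constants:

- a threshold $\ell^*\in(0,1/(2F^2)]$;
- a reset probability $\rho\in[0,1)$;
- a number $B>0$ such that, for the target chain started at any $x$,

$$(14)\qquad \Pr\Big\{\sup_n\sum_{t<n}\log(fh)_t>B\Big\}\le\tfrac12 .$$

Such a $B$ exists because the sums tend to $-\infty$ almost surely, by the ergodic theorem and $J<0$.

Each period opens with an observed state $x$, a number $\ell\in[0,1]$, a mode, and the agent's status as informed or uninformed. In the active mode $\ell\le\ell^*$. The period runs as follows.

1. An informed agent draws $e$ and a recommendation $j$ from $f(e,j|x)\,r(de|x)$. An uninformed agent draws $e$ with density $(1-\ell\bar f)/(1-\ell)$ relative to $r(\cdot|x)$.

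2. The agent chooses $i$ and receives $U=e(i)$. He remains informed if and only if he was informed and $i=j$. Put $\ell'=\ell f(e,i|x)$.

3. The next state $x'$ is drawn with density $h$ relative to $p(\cdot|x,i)$ if he remains informed, and with density $(1-\ell'h)/(1-\ell')$ otherwise. Then $\ell$ is replaced by $\ell'h(x'|x,i)$.

4. The active mode turns idle if now $\ell>\ell^*$. The idle mode turns active if now $\ell\le\ell^*\exp(-B)$. Finally, with probability $\rho$ and independently of everything else, there is a *reset*: $\ell$ becomes $1$, the mode becomes idle, and the agent becomes informed.

In the idle mode both densities for the uninformed are understood to equal $1$. In the active mode $\ell\bar f$, $\ell'$ and $\ell'h$ are at most $1/2$. So these densities are positive, integrate to one, and lie within $2F^2\ell^*$ of $1$.

The agent's state $s$ consists of the opening variables and the draws in step 1. Since $\max_iU=0$, (A1) holds and $V=0$. The revealed utility (2) is therefore the vector $e$ drawn in step 1.

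**Lemma 6** The structure fits if it starts from a reset with $x\sim\Omega$. If $\rho>0$, it also fits from a stationary initial distribution.

*Proof* Call the past values of $x$, $e$, the choices and the resets the *public history*. It determines $\ell$ and the mode. Suppose that choices depend only on this history, the current $e$, and independent randomization. This covers forced choices and the historical rule. We claim that, given the public history, the agent opens the period informed with probability $\ell$.

The claim holds after a reset. If it holds at the opening of a period, then $e$ has conditional density $\ell\bar f+(1-\ell\bar f)=1$ relative to $r$. Given also $e$ and $i$, the agent remains informed with probability $\ell f(e,i|x)=\ell'$. So $x'$ has conditional density $\ell'h+(1-\ell'h)=1$ relative to $p$. By Bayes' rule, the agent is then informed with probability $\ell'h$. This proves the claim by induction, and with it (4).

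For $\rho>0$, start from a reset with $x\sim\Omega$ and run the historical rule for $T$ periods without resets, where $\Pr\{T=n\}=\rho(1-\rho)^n$ for $n\ge0$. Let $\mu$ be the law of the resulting state. By the previous paragraph, $x$ has law $\Omega$ throughout. One further period increases $T$ by one with probability $1-\rho$, and otherwise gives a reset with $x\sim\Omega$. So $\mu$ is invariant. The claim holds at date zero if the preliminary periods are included in the public history, and (4) follows as before. Q.E.D.

Next we follow an informed agent who always obeys. Let $c_1>0$ be the minimum over $x$ of the $r(\cdot|x)$-probability that at least two components of $e$ are at least $-K$. Put

$$(15)\qquad n_0=\frac{2}{c_1}\Big\lceil\frac{B+\log(1/\ell^*)}{\log 2}\Big\rceil .$$

For a function $b(x,e,i,x')$, let $|b|_*$ be the largest absolute value of its conditional mean for such an agent, over all $x$ and both modes.

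**Lemma 7** For an informed agent who always obeys, from the opening of any period and for every $n$,

$$(16)\qquad \Big|E\sum_{t<n}(b_t-E_Qb)\Big|\le c\,n_0\,|b|_*\,(1+\rho n).$$

The constant $c$ depends only on $m$, and is bounded for $m$ near $m^0$.

*Proof* Suppose first that there are no resets. In the idle mode $\ell$ never rises, and in each period it is at least halved with probability at least $c_1$. An idle spell therefore has mean length at most $n_0/2$. By (14), the active spell that follows lasts forever with probability at least $1/2$. So the expected total number of idle periods is at most $n_0$. Each reset adds at most $n_0$ to this expectation.

Since the target chain on $X$ is irreducible, the Poisson equation

$$\chi(x)+E_Qb=E[b+\chi(x')\mid x,\text{ active}]$$

has a solution with $\|\chi\|\le c|b|_*$, where $c$ is locally bounded in $m$. The variable $b_t-E_Qb+\chi(x_{t+1})-\chi(x_t)$ has conditional mean zero in active periods. In idle periods its conditional mean is at most $c|b|_*$ in absolute value. Summing over $t$ gives (16). Q.E.D.

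**Lemma 8** Suppose $\Pi>g$. One can choose $\ell^*$ so that, for all sufficiently small $\rho$ and $1-\beta$, obedience is an informed agent's unique optimal choice under the policy $\tau$.

*Proof* Let $\eta=(\Pi-g)/3$. Consider first an auxiliary problem with no resets, discount factor $\beta'$, and an additional payoff $y(x')$ with $0\le y\le\eta$.

The function $\max_i[e(i)+\tau+pw]-w(x)-g$ is bounded, and has mean zero under $r$. The densities facing an uninformed agent are within $2F^2\ell^*$ of $1$. So we can fix $\ell^*$ small enough that, whatever he does,

$$E[e(i)+\tau(x,i)+w(x')-w(x)-g\mid\text{opening variables}]\le\eta .$$

By (12), an informed agent who disobeys obtains at most $(g+2\eta)/(1-\beta')+c$. A recommendation always has $e(j)\ge-K$. So by (12) and (16), an agent who always obeys obtains at least $(g+3\eta)/(1-\beta')-c$. The constants do not depend on $\beta'$ or $y$. Hence obedience is strictly optimal for all $\beta'$ above some $\beta_0<1$.

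For such $\beta'$, (12) and (16) also show that the value from the reset position varies with $x$ by at most a constant $c_2$, again independent of $\beta'$ and $y$.

Now restore the resets, with $\beta'=\beta(1-\rho)>\beta_0$ and $\rho c_2\le\eta$. For $Z\in R^X$, let $\mathcal TZ(x)$ be the value, from the reset position at $x$, of the problem without resets that has discount factor $\beta'$ and additional payoff $\beta\rho Z(x')$. The map $\mathcal T$ is a contraction with modulus $\beta\rho/(1-\beta')<1$. By (3), its fixed point is the true value after a reset, and the true optimal choices are those of the associated problem without resets.

Adding a constant to $Z$ changes neither these choices nor $\max\mathcal TZ-\min\mathcal TZ$. So the previous paragraphs show that $\mathcal T$ maps the closed set $\{Z:\max Z-\min Z\le c_2\}$ into itself, and that obedience is strictly optimal on that set. The fixed point lies in it. Q.E.D.

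*Proof of Theorem 2A* By Theorem 1, Lemma 3 and continuity, every limit point of the sets $\mathcal I_\beta(\tau)$ as $\beta\to1$ lies in $\mathcal K(\tau)$. These sets are nonempty, since the CI structure fits and is stationary. If $\tau$ is trivial, $\mathcal K(\tau)$ is a single point and the proof is complete.

Otherwise, by Lemma 4 and compactness, it is enough to approach each strict $m$. Take the target from Lemma 5, the threshold from Lemma 8, $\rho=\sqrt{1-\beta}$, and the stationary initial distribution from Lemma 6. The first reset occurs after a mean of $1/\rho$ periods. For $\beta$ near one, the agent is informed and obeys from then on.

Apply (16) to the indicator of a triple. The expected number of its occurrences in $n$ periods differs from $n\,m(x,i,x')$ by at most $1/\rho+c(1+\rho n)$. By (12), the discounted frequencies (6) differ from $m$ by at most

$$(1-\beta)(1/\rho+c)+c\rho=O(\sqrt{1-\beta}).$$

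Q.E.D.

The same estimate shows that the undiscounted long-run frequencies of these structures approach $m$.

CI consists of two restrictions, and one may wish to keep the second, which says that the unobservables do not help to predict $x_{t+1}$.

**Corollary** Admit only structures in which $x_{t+1}$ has law $p(\cdot|x_t,i_t)$ given $(s_t,i_t)$. Then the identified set converges to $\{m\in\mathcal K(\tau):m(x,i,x')=m(x,i)p(x'|x,i)\}$.

*Proof* The added linear restriction is clearly necessary. In the proof of Lemma 4(b), replace $w(x')$ by $pw(x,i^*)$ in the definition of $\xi$.

If the new $\xi$ vanishes, then $\tau=g+w-pw$. So $m\cdot\tau=g$ on the restricted set, and that set is $\{m^0\}$.

Otherwise the same kernel gives a strict point satisfying the restriction, so strict points are dense in the restricted set. For such points $h=1$, and step 3 of the construction draws $x'$ from $p$ for every agent. Q.E.D.

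## 5. Asymptotic Behavior of the Bounds for Small Policy Changes

Let $\tau=\lambda d(x,i)$ with $\lambda>0$. In the bus example, $d$ is the indicator of replacement. Put $\bar d=m^0\cdot d$, and call $\Delta(m)=m\cdot d-\bar d$ the *response*. The CI forecast of the response is $\Delta^{CI}(\lambda)=\Delta(m^{\lambda d})$.

(A4) For each $(x,i)$, the limit $\kappa(x,i)=\lim_{z\downarrow0}r(-z\le e(i)<0\,|\,x)/z$ exists in $(0,\infty)$. The historical long-run variance $\sigma^2=\lim_n n^{-1}\mathrm{Var}\sum_{t<n}d(x_t,i_t)$ is positive.

Thus $\kappa(x,i)$ is the immediate effect of a one-time bonus on the probability of choosing $i$. In the logit model it equals $P(i|x)[1-P(i|x)]$. Put $\kappa=\sum_{x,i}\Omega(x)\kappa(x,i)$.

**Theorem 3** Assume (A4), and let $[\Delta^-(\lambda),\Delta^+(\lambda)]$ be the range of the response over $\mathcal K(\lambda d)$. As $\lambda\to0$,

$$\Delta^-(\lambda)=\frac1\lambda\int_0^\lambda\Delta^{CI}(t)\,dt+O(\lambda^3),\qquad \Delta^+(\lambda)=(1+o(1))\,(16\,\kappa\,\sigma^4\lambda)^{1/3}.$$

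In particular, if $\Delta^{CI}$ has a positive derivative at zero, then $\Delta^-/\Delta^{CI}\to1/2$.

*Proof* We first collect three estimates.

*The CI gain.* Let $\gamma(\lambda)=g-\lambda\bar d$. By (8), $g$ is the largest average payoff of a stationary rule in the CI structure. So $\gamma$ is convex and nonnegative, with subgradient $\Delta^{CI}(\lambda)$. Hence $\gamma(\lambda)=\int_0^\lambda\Delta^{CI}$.

Let $\chi_d$ solve the Poisson equation for $d$ in the historical chain, and put $A=d-\bar d+\chi_d(x')-\chi_d(x)$. Let $\bar A(x,i)$ be its mean under $p$, so that $\sum_iP(i|x)\bar A(x,i)=0$. The function $\max_i[e(i)+\lambda\bar A(x,i)]$ is $O(\lambda)$. Its maximizer is the historical choice unless some $e(i)$ lies in $[-2\lambda\|\bar A\|,0)$, an event of probability $O(\lambda)$. Therefore

$$(17)\qquad \int\max_i[e(i)+\lambda\bar A(x,i)]\,r(de|x)=O(\lambda^2),\qquad\text{and so}\qquad\gamma(\lambda)=O(\lambda^2).$$

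*The divergence.* We use the standard exponential tilting of a finite irreducible chain (Asmussen (2003), Chapter XI). Let $\exp\Lambda(\zeta)$ be the Perron root of the matrix $\sum_iP(i|x)p(x'|x,i)\exp\{\zeta(d-\bar d)\}$, with right eigenvector $\nu_\zeta$. Both can be taken analytic in $\zeta$, with $\nu_0=1$, and $\Lambda(\zeta)=\sigma^2\zeta^2/2+O(\zeta^3)$. The transition law

$$P(i|x)\,p(x'|x,i)\exp\{\zeta(d-\bar d)-\Lambda(\zeta)\}\,\nu_\zeta(x')/\nu_\zeta(x)$$

has stationary frequencies $m_\zeta$ with $\Delta(m_\zeta)=\Lambda'(\zeta)$. The relative entropy of any $m$ with respect to this law is nonnegative, so

$$(18)\qquad D(m)\ge\zeta\Delta(m)-\Lambda(\zeta)+\sum m(x,i,x')\log\frac{\nu_\zeta(x')}{\nu_\zeta(x)},$$

with equality at $m_\zeta$. The last sum vanishes on $\mathcal M$. Taking $\zeta=\Delta/\sigma^2$ shows that on $\mathcal M$, as $\Delta=\Delta(m)\to0$,

$$(19)\qquad D(m)\ge(1+o(1))\,\Delta^2/(2\sigma^2).$$

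Every small $\Delta$ is the response of some $m_\zeta$. For this array (19) is an asymptotic equality, and $m_\zeta(i,x'|x)=P(i|x)p(x'|x,i)(1+O(\Delta))$.

*The targets.* Fix $L>0$. By (A4), $\theta$ times the law of $-\theta e(i)$, restricted to $(0,L]$, converges weakly to $\kappa(x,i)$ times Lebesgue measure as $\theta\to\infty$. So as $m\to m^0$ and $\theta\to\infty$, the target (13) with $K=L/\theta$ satisfies

$$(20)\qquad J=D(m)-\frac\kappa\theta\Big(\int_0^L(1+t)\exp(-t)\,dt+o(1)\Big),$$

$$(21)\qquad \Pi-g=\lambda\Delta(m)-\gamma(\lambda)-\frac\kappa{\theta^2}\Big(\int_0^Lt\exp(-t)\,dt+o(1)\Big).$$

*Necessity.* The inequalities defining $\mathcal K(\lambda d)$ read

$$(22)\qquad D(m)\le\sum m(x,i)\log\frac{\varphi_\theta(x,i)}{P(i|x)}+\theta\,[\lambda\Delta(m)-\gamma(\lambda)].$$

Letting $\theta\to\infty$ gives $\Delta(m)\ge\gamma(\lambda)/\lambda$.

By (A4), $\varphi_\theta-P=(\kappa(x,i)+o(1))/\theta$. Taking $\theta=\lambda^{-1/2}$ in (22) gives $D(m)=O(\lambda^{1/2})$, so $m\to m^0$ uniformly over $\mathcal K(\lambda d)$. For $\Delta=\Delta(m)>0$, now take $\theta=(\kappa/(\lambda\Delta))^{1/2}$. This gives $D(m)\le(2+o(1))(\kappa\lambda\Delta)^{1/2}$. Together with (19), we obtain $\Delta^3\le(16+o(1))\kappa\sigma^4\lambda$.

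*Attainment.* By Lemma 4(a), the marginal of any target with $J<0$ and $\Pi>g$ belongs to $\mathcal K(\lambda d)$. For the upper endpoint, fix $\alpha\in(0,1)$ and take $m=m_\zeta$ with

$$(23)\qquad \Delta=\alpha(16\kappa\sigma^4\lambda)^{1/3},\qquad\theta=\big(\kappa/(\alpha\lambda\Delta)\big)^{1/2}.$$

Then $D(m)=(2\alpha+o(1))\kappa/\theta$. Choose $L$ so that the integral in (20) exceeds $2\alpha$. For small $\lambda$, (17), (20) and (21) give

$$(24)\qquad J\le-c\lambda^{2/3},\qquad \Pi-g\ge(1-\alpha-o(1))\lambda\Delta\ge c\lambda^{4/3}.$$

Since $\alpha$ is arbitrary, this proves the formula for $\Delta^+$.

For the lower endpoint, take $L=1$, $\theta=c_3/\lambda^2$, and $m=m_\zeta$ with $\Delta=\gamma(\lambda)/\lambda+c_4\lambda^3$. By (17), $D(m)\le c\lambda^2$ for all sufficiently small $\lambda$, with $c$ independent of $c_3$ and $c_4$. A small $c_3$ makes (20) negative. A large $c_4$ then makes (21) positive. Q.E.D.

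Theorem 3 lets $\beta\to1$ before $\lambda\to0$. Some link between the two is unavoidable, because for fixed $\beta$ every response is $O(\lambda)$. Indeed, by Lemma 1 and (5), the agent's first departure from the historical rule has probability $O(\lambda)$ at each date. The link required is modest, however.

**Theorem 4** Assume (A4). Let $\lambda\to0$ and $\beta\to1$ in such a way that $(1-\beta)\lambda^{-2/3}\log(1/\lambda)\to0$. Then

$$\sup\{\Delta(m):m\in\mathcal I_\beta(\lambda d)\}=(1+o(1))\,(16\,\kappa\,\sigma^4\lambda)^{1/3}.$$

The proof is given in the Appendix. For the value $\beta=0.9999$ used by Rust (1987) and $\lambda=0.002$, the quantity required to be small is about $0.04$.

We end with the scope of these results. They concern additive changes in payoffs and a finite observed state space. At a fixed $\beta$, Theorem 1 gives valid bounds, and we do not claim that they are sharp. Those bounds rely on the bonus experiments, and without the experiments the identified set can only grow. The structures of Section 4 fit whether or not the experiments are run, so no specification test based on these data can distinguish them from Rust's model.

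## BIBLIOGRAPHY

Aguirregabiria, V. (2010), "Another Look at the Identification of Dynamic Discrete Decision Processes: An Application to Retirement Behavior," *Journal of Business and Economic Statistics* 28.

Asmussen, S. (2003), *Applied Probability and Queues*, second edition, Springer.

Bergemann, D., Brooks, B., Morris, S. (2022), "Counterfactuals with Latent Information," *American Economic Review* 112.

Berry, S., Compiani, G. (2023), "An Instrumental Variable Approach to Dynamic Models," *Review of Economic Studies* 90.

Biggins, J. D. (1977), "Chernoff's Theorem in the Branching Random Walk," *Journal of Applied Probability* 14.

Brown, D., Smith, J., Sun, P. (2010), "Information Relaxations and Duality in Stochastic Dynamic Programs," *Operations Research* 58.

Chen, E. (2026), "Robust Structural Estimation under Misspecified Latent-State Dynamics," arXiv:2510.22347.

Christensen, T., Connault, B. (2023), "Counterfactual Sensitivity and Robustness," *Econometrica* 91.

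Gossner, O., Hernández, P., Neyman, A. (2006), "Optimal Use of Communication Resources," *Econometrica* 74.

Hu, Y., Shum, M. (2012), "Nonparametric Identification of Dynamic Models with Unobserved State Variables," *Journal of Econometrics* 171.

Kalouptsidi, M., Kitamura, Y., Lima, L., Souza-Rodrigues, E. (2026), "Counterfactual Analysis for Structural Dynamic Discrete Choice Models," *Review of Economic Studies*, accepted manuscript.

Kalouptsidi, M., Scott, P., Souza-Rodrigues, E. (2021), "Identification of Counterfactuals in Dynamic Discrete Choice Models," *Quantitative Economics* 12.

Kasahara, H., Shimotsu, K. (2009), "Nonparametric Identification of Finite Mixture Models of Dynamic Discrete Choices," *Econometrica* 77.

Lewbel, A. (2000), "Semiparametric Qualitative Response Model Estimation with Unknown Heteroscedasticity or Instrumental Variables," *Journal of Econometrics* 97.

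Lippman, S. (1975), "On Dynamic Programming with Unbounded Rewards," *Management Science* 21.

Lucas, R. E. (1976), "Econometric Policy Evaluation: A Critique," *Carnegie-Rochester Conference Series on Public Policy* 1.

Magnac, T., Thesmar, D. (2002), "Identifying Dynamic Discrete Decision Processes," *Econometrica* 70.

Makris, M., Renou, L. (2023), "Information Design in Multistage Games," *Theoretical Economics* 18.

Manski, C. (1990), "Nonparametric Bounds on Treatment Effects," *American Economic Review* 80.

Marschak, J. (1953), "Economic Measurements for Policy and Prediction," in Hood, W. C., Koopmans, T. C. (eds.), *Studies in Econometric Method*, Wiley.

Norets, A., Tang, X. (2014), "Semiparametric Inference in Dynamic Binary Choice Models," *Review of Economic Studies* 81.

Renault, J., Solan, E., Vieille, N. (2013), "Dynamic Sender-Receiver Games," *Journal of Economic Theory* 148.

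Rust, J. (1985), "Maximum Likelihood Estimation of Discrete Control Processes," SSRI Working Paper 8511, University of Wisconsin. Published in *SIAM Journal on Control and Optimization* 26 (1988).

Rust, J. (1987), "Optimal Replacement of GMC Bus Engines: An Empirical Model of Harold Zurcher," *Econometrica* 55.

Rust, J. (1994), "Structural Estimation of Markov Decision Processes," in *Handbook of Econometrics*, Volume 4, North Holland.

## Appendix. Proof of Theorem 4

*Upper bound.* Let $m\in\mathcal I_\beta(\lambda d)$. We may assume $\Delta=\Delta(m)\ge(\kappa\sigma^4\lambda)^{1/3}$, so that $1-\beta=o(\Delta)$. The historical rule earns $\lambda\bar d$ per period, so $g_\beta\ge\lambda\bar d$. Theorem 1 then gives (22) with $\gamma$ replaced by zero.

As before, $D(m)\to0$. By (10), all limit points of $m$ lie in $\mathcal M$, so $m\to m^0$. Also by (10), the last sum in (18) is $O((1-\beta)|\zeta|)$, which is $o(\Delta^2)$ at $\zeta=\Delta/\sigma^2$. Hence (19) still holds, and the necessity argument of Theorem 3 applies unchanged.

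*Lower bound.* Fix $\alpha\in(0,1)$ and take the target of (23) and (24). Both $1/\theta$ and $K=L/\theta$ are of exact order $\lambda^{2/3}$, and $F=O(1)$. Use the structure of Section 4 with $\rho=0$ and $\ell^*=\lambda$, started from a reset with $x\sim\Omega$. It fits by Lemma 6.

We first bound $B$. Under the target,

$$\log(fh)=\log\frac{m(i,x'|x)}{P(i|x)p(x'|x,i)}-\log\frac{\varphi_{\theta,K}(x,i)}{P(i|x)}+\theta e(i).$$

The first term is $O(\lambda^{1/3})$, and its mean given $x$ is a relative entropy of size $O(\lambda^{2/3})$. The second term is $O(\lambda^{2/3})$. The third is bounded by $L$ and is nonzero with probability $O(\lambda^{2/3})$. So the Poisson equation for $\log(fh)$ has a solution $\chi=O(\lambda^{2/3})$.

The variable $Y=\log(fh)+\chi(x')-\chi(x)$ is uniformly bounded. It has conditional mean $J\le-c\lambda^{2/3}$ and conditional second moment $O(\lambda^{2/3})$. For a small constant $\delta>0$, therefore, $\exp\{\delta\sum_{t<n}Y_t\}$ is a supermartingale. The maximal inequality gives (14) with $B=O(1)$. By (A4), $c_1\ge c\lambda^{2/3}$, so (15) gives

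$$n_0=O(\lambda^{-2/3}\log(1/\lambda))=o(1/(1-\beta)).$$

For an obedient agent, in either mode, the law of $(i,x')$ given $x$ is within $O(\lambda^{1/3})$ of the historical law. Moreover $e(i)\ge-K$, and $e(i)$ is nonzero with probability $O(\lambda^{2/3})$. With $A$ as in the proof of Theorem 3, it follows that

$$|A|_*=O(\lambda^{1/3}),\qquad |e(i)+\lambda A|_*=O(\lambda^{4/3}).$$

The payoff $e(i)+\lambda d$ equals $\lambda\bar d+e(i)+\lambda A$ plus a telescoping term, which contributes $O(\lambda)$ to any discounted sum. Measure values net of $\lambda\bar d/(1-\beta)$.

An uninformed agent faces densities within $O(\lambda)$ of $1$. By (17), disobedience is therefore worth at most $O(\lambda+\lambda^2/(1-\beta))$. By (12), (16) and (24), permanent obedience is worth at least

$$\frac{c\lambda^{4/3}}{1-\beta}-K-O(\lambda+n_0\lambda^{4/3}).$$

Under the hypothesis of the theorem, the first term dominates the others, and also the value of disobedience. So the agent obeys forever.

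Applying (12) and (16) to $A$ shows that his discounted response is

$$\Delta+O\big((1-\beta)(1+n_0\lambda^{1/3})\big)=(\alpha+o(1))\,(16\kappa\sigma^4\lambda)^{1/3}.$$

Letting $\alpha\to1$ completes the proof. Q.E.D.
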